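\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{sectsty}
\sectionfont{\centering}
\subsectionfont{\centering}

\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]

\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Whom to Treat under Endogenous Social Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well experiments can determine whom to treat when individual outcomes increase with the average outcome of a large group.
Groups share the same response functions, settle at their lowest equilibrium, and are observed only there.
Treatment effects are bounded below by a positive constant, and welfare is a nondecreasing benefit of the average outcome less a treatment cost.
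Let $\beta$ bound the slope of the mean responses, and let $L$ be the number of covariate cells.
If $\beta\le1$, one saturation experiment with large samples makes the maximum regret small, using a number of groups that does not depend on $L$.
If $\beta>1$, groups can tip, and regret is governed by the number $K$ of experimental waves.
We construct a rule whose maximum regret is at most of order $\min\{K^{-1},\beta^{1/2}K^{-3/2}\}$, given large samples and $G\ge K^{3/2}$ groups per wave.
For a class of objectives that includes linear and target benefits, no design and rule improves on this order, even with unlimited samples, whenever $L$ exceeds a constant times $K^3\log(2KG)$.

\medskip\noindent
\textit{Keywords:} statistical treatment rules, social interaction, multiple equilibria, minimax regret, sequential experiments.

\noindent\textit{JEL Classification:} C44, C93, D62.
\end{abstract}

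\section{Introduction}

A policy maker who wants a community to adopt a new practice must decide how many people to treat and which ones. Both decisions are delicate when adoption feeds on itself. A small subsidy may leave the community near the status quo, while a slightly larger or better targeted one may set off a cascade. The usual evidence comes from a saturation experiment, which treats different fractions of different groups \citep{crepon2013,baird2018}. We ask whether such an experiment can reveal whom to treat and, when it cannot, how much further experimentation is needed.

\citet{han2022} formulate the use of saturation experiments as a minimax regret problem. In their model the treatments of others matter only through the treated fraction, so the planner sets the social environment directly. They close by asking what can be done without this assumption. The question is pressing because many spillovers, including the general equilibrium effects that motivate their study, travel through outcomes. Two assignments with the same treated fraction can then produce very different environments.

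In this paper each person responds to her own treatment and to the average outcome in her group. The responses are nonparametric and may produce many equilibria. This creates a difficulty that has no counterpart when the planner sets the environment. An experiment reveals behavior only at the equilibrium it produces, and a group that tips jumps over a whole range of average outcomes. A cheaper, targeted policy may stall inside that range. The states that decide whether targeting works can thus be exactly the states that a saturation experiment never visits.

We obtain three results. They assume that responses increase with the average outcome, that treatment effects are bounded away from zero, and that groups settle at their lowest equilibrium. Write $\beta$ for the bound on the slope of mean responses and $L$ for the number of covariate cells.

First, if $\beta\le1$, one wave of $G$ groups with uniform treatment ratios is enough. An empirical success rule has maximum regret at most of order $(\log G)/G$ plus a sampling error.

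Second, for every $\beta\in[1,\infty]$ we construct a sequential rule with $K$ waves. Its maximum regret is at most of order
\begin{equation}\label{eq:rate}
r_K:=\min\Big\{\frac1K,\ \frac{\sqrt\beta}{K^{3/2}}\Big\},
\end{equation}
plus a sampling error and a term no larger than $1/G$. The last term is absent if the aim is to reach a given target at least cost, and one group per wave then suffices. The rule needs neither a unique equilibrium nor a welfare function that is concave or continuous in the policy, and its benchmark is the globally best policy.

Third, the order $r_K$ cannot be improved for any $\beta>1$ when $L$ is at least a constant times $K^3\log(2KG)$. This holds for a class of objectives that includes linear and target benefits. It covers all designs, and it persists if the planner learns every cell's treatment effect without error at every equilibrium she produces. In particular, a one-wave experiment has regret bounded away from zero unless the number of groups is exponential in $L$. The value $\beta=1$ is therefore the exact boundary for one-wave designs of subexponential size. Beyond it, neither more individuals nor polynomially more groups can replace additional waves.

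Section \ref{sec:framework} sets out the model. Section \ref{sec:rules} defines the two rules and bounds their regret. Section \ref{sec:optimality} gives the lower bound, and Section \ref{sec:conclusion} concludes. The proofs are in the appendix.

\subsection{Related Literature}

The decision framework is that of \citet{manski2004}, developed by \citet{stoye2009}, \citet{hirano2009} and \citet{kitagawa2018}. \citet{han2022} extend it to the anonymous interactions of \citet{manski2013}. Their outcomes depend arbitrarily on the treated fraction, and ours depend monotonically on the average outcome, so neither model contains the other. \citet{viviano2025} and \citet{ananth2026} bound regret when outcomes depend on the treatments of network neighbors. \citet{kandiros2026} study minimax estimation in that setting, and \citet{wang2026} study adaptive targeting with linear spillovers. In all of these papers the exposure of an individual is a function of the assignment alone.

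Our model of behavior goes back to \citet{granovetter1978} and \citet{brock2001}. The condition $\beta<1$ is a version of the moderate social influence condition of \citet{glaeser2003}, which ensures a unique equilibrium. The closest statistical work concerns experiments in equilibrium. \citet{wager2021} and \citet{vivianorudder} estimate welfare gradients from small perturbations and obtain global guarantees under concavity-type conditions. \citet{munro2025} learn targeting rules that preserve a unique market equilibrium. \citet{wang2024} targets against the worst equilibrium of a parametric game. We know of no earlier minimax result for nonparametric targeting when the group can tip.

The proofs borrow from optimization and online learning. The lower bound adapts the chain of hidden directions that \citet{nemirovski1994} used for parallel convex optimization. The sequential rule is a relative of the center of gravity method \citep{levin1965,newman1965}. Updating a log-concave density in place of a set appears in \citet{paesleme2022}, and comparison with a shifted Gaussian appears in \citet{kakade2004}. We combine these devices with a metric learned from the data, so that the number of waves depends on how much treatment effects vary with the state and not on $L$. We also show how to embed the chain in monotone responses of any slope above one.

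\section{Framework}\label{sec:framework}

A group consists of a continuum of individuals. Individual $j$ has a covariate $X_j\in\{1,\dots,L\}$, and the cell shares $p_l>0$ are known. Her outcome is $y_j(t,a)\in[0,1]$, where $t\in\{0,1\}$ is her treatment and $a\in[0,1]$ is the average outcome in the group. Define
\[
m_t(l,a):=E[y_j(t,a)\mid X_j=l],\qquad \tau_l(a):=m_1(l,a)-m_0(l,a).
\]
Thus $\tau(a)\in\mathbb R^L$ lists the treatment effects when the average outcome is held at $a$. We equip $\mathbb R^L$ with the inner product $\ip uv:=\sum_lp_lu_lv_l$ and its norm $\|\cdot\|$. Operators and Gaussian laws on $\mathbb R^L$ refer to this inner product, and $\one$ is the vector of ones.

\begin{assum}[Reinforcing Interactions]\label{as:mono}
For all $t$, $l$ and $a<a'$, we have $0\le m_t(l,a')-m_t(l,a)\le\beta(a'-a)$. The value $\beta=\infty$ imposes only monotonicity.
\end{assum}

\begin{assum}[Effective Treatment]\label{as:kappa}
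There is a $\kappa\in(0,1]$ such that $\tau_l(a)\ge\kappa$ for all $l$ and $a$.
\end{assum}

A state of the world $\theta$ specifies the distribution of the response functions in each cell. Let $\Theta$ be the set of all states satisfying the two assumptions with given $(\beta,\kappa)$.

\begin{exmp}[Threshold adoption]
Individual $j$ adopts if $a$ reaches a personal threshold, which treatment lowers. Then $m_t(l,\cdot)$ is the distribution function of thresholds, and $\beta$ bounds their density.
\end{exmp}

\begin{exmp}[Discrete choice]
Let $m_t(l,a)$ be the logistic function of $\alpha_l+\gamma_lt+\lambda a$, with $\gamma_l>0$ and $\lambda\ge0$. The assumptions hold with $\beta=\lambda/4$ and some $\kappa>0$.
\end{exmp}

A policy $\pi\in\Pi:=[0,1]^L$ treats a random fraction $\pi_l$ of cell $l$. Its overall treatment ratio is $\bar\pi:=\ip\one\pi$. The excess of the mean response over the state $a$ is
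\[
F_\pi(a):=\sum_lp_lm_0(l,a)+\ip{\tau(a)}\pi-a,
\]
and an equilibrium is a zero of $F_\pi$. By the theorem of \citet{tarski1955}, there is a lowest equilibrium
\[
a(\pi):=\min\{a\in[0,1]:F_\pi(a)\le0\},
\]
and it is nondecreasing in $\pi$. We assume that the group settles at $a(\pi)$. With continuous responses, this is where best-response adjustment from $a=0$ ends.

Welfare is
\[
U(\pi,\theta):=B(a(\pi))-c\,\bar\pi,
\]
where the cost $c\in(0,1]$ and the nondecreasing, right-continuous benefit $B:[0,1]\to[0,1]$ are known. The \emph{linear} benefit is $B(a)=a$. A \emph{target} benefit is $B(a)=1\{a\ge a^*\}$, which rewards reaching $a^*$ at least cost. We usually suppress $\theta$.

The experiment has $K$ waves. In each wave the planner assigns policies to at most $G$ fresh groups, all governed by the same $\theta$. Her choices may be randomized and may depend on the earlier waves. In a group with policy $\pi$ she observes $a=a(\pi)$. She also draws $2n_l$ individuals at random from each cell, where $n_l:=\lceil np_l\rceil$, treats half of them, and observes their outcomes. These are independent draws of $y_j(t,a)$, since finitely many individuals do not move the equilibrium. Let $\hat\tau_l$ be the difference in sample means, truncated to $[0,1]$.

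A procedure $\delta$ consists of such a design and a final policy $\hat\pi$. Its regret and the minimax regret are
\[
R(\delta,\theta):=\sup_{\pi\in\Pi}U(\pi,\theta)-E_\theta U(\hat\pi,\theta),\qquad
R^*:=\sup_p\ \inf_\delta\ \sup_{\theta\in\Theta}R(\delta,\theta),
\]
where $p$ ranges over distributions with at most $L$ cells.

Both of our rules use the following elementary facts.

\begin{lemma}\label{lem:basic}
Let Assumptions \ref{as:mono} and \ref{as:kappa} hold.
\begin{enumerate}
\item[(i)] For all $\pi,\pi'\in\Pi$, $F_{\pi'}(a(\pi))=\ip{\tau(a(\pi))}{\pi'-\pi}$. This quantity is positive if $a(\pi')>a(\pi)$.
\item[(ii)] For $\pi\in\Pi$ and $\varepsilon>0$, either $U(\one)\ge U(\pi)-c\varepsilon$, or there is a $\pi^\circ\in\Pi$ with $\bar\pi^\circ=\bar\pi+\varepsilon$ and $\ip{\tau(a)}{\pi^\circ-\pi}\ge\kappa\varepsilon$ for every $a$.
\item[(iii)] In a group with equilibrium $a$, $\Pr\big(\|\hat\tau-\tau(a)\|^2>(L+2x)/n\big)\le e^{-x}$ for every $x>0$.
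\end{enumerate}
\end{lemma}

Part (i) says that a group which stalls is informative about all policies at once. Every policy that would have gone further lies on one side of a hyperplane, and the treatment effects in the stalled group determine that hyperplane.

\section{Empirical Success Rules}\label{sec:rules}

Throughout, $C$ denotes a universal constant whose value may change between statements.

\subsection{One Wave under Moderate Interaction}

Let $\beta\le1$ and $G\ge4$. Choose ratios $0=z_0<z_1<\dots<z_{G-1}=1$ such that the log odds of $z_1,\dots,z_{G-2}$ are equally spaced from $-\log G$ to $\log G$. Group $i$ receives the uniform policy $z_i\one$ and yields $a_i$ and $\hat\tau^i$. Put $e:=\{(L+2\log(Gn))/n\}^{1/2}$. Call a pair $(i,\pi)$ \emph{certified} if
\[
\pi=z_i\one\qquad\text{or}\qquad\ip{\hat\tau^i}{\pi-z_i\one}\ge2e .
\]
The one-wave empirical success (OES) rule chooses the policy in a certified pair that maximizes $B(a_i)-c\bar\pi$.

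\begin{theorem}\label{thm:one}
Let Assumptions \ref{as:mono} and \ref{as:kappa} hold with $\beta\le1$, and let $G\ge4$. Then
\[
\sup_{\theta\in\Theta}R(\delta^{OES},\theta)\le\frac C\kappa\left\{\frac{\log G}G+\sqrt{\frac{L+\log(Gn)}n}\right\}.
\]
\end{theorem}

The design ignores covariates, yet the rule competes with every targeted policy. The reason is that $F_\pi$ is nonincreasing when $\beta\le1$. A policy whose excess response is positive at $a_i$ cannot stall below $a_i$. This implication fails as soon as $\beta>1$.

\subsection{Several Waves under Strong Interaction}

We first describe a search for a cheap policy that reaches a given level $a^*$. It has two tuning constants, $\rho$ and $\sigma$. It maintains an unnormalized log-concave density $f$ on $\mathbb R^L$, which records where good policies may lie. It also maintains a positive definite operator $Q$, which records the treatment effects seen so far. Initially $f$ is the $N(0,\sigma^2I)$ density and $Q=\sigma^{-2}I$.

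Write $\|u\|_Q^2:=\ip u{Qu}$, and let $v\otimes v$ be the operator $u\mapsto\ip vuv$. To \emph{cut} by an affine function $\ell$ means to multiply $f$ by $\exp(-\ell_+)$, where $\ell_+:=\max\{\ell,0\}$. Each wave consists of three steps.

\begin{enumerate}
\item Let $\mu$ be the mean of the normalized $f$, let $\pi$ be the point of $\Pi$ nearest to $\mu$ in $\|\cdot\|_Q$, and put $d:=\|\mu-\pi\|_Q$. If $d>4$, cut by
\[
\ell(x)=\ip{Q(\mu-\pi)}{x-\pi}/(4d)
\]
and repeat this step. These repetitions require no data.
\item Assign $\pi$ to a group. Set $v:=\hat\tau$ if $a(\pi)<a^*$, and set $v:=-\one$ otherwise.
\item If $\|v\|_{Q^{-1}}>2\rho$, \emph{store} $v$ by adding $\rho^{-2}v\otimes v$ to $Q$. Otherwise cut by
\[
\ell(x)=2-\ip v{x-\pi}/(8\rho).
\]
\end{enumerate}

After a failure, $v$ points toward the individuals who respond most at the state where the group stalled. After a success, it points toward a lower cost. The next lemma limits how long such feedback can keep pointing at one policy.

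\begin{lemma}\label{lem:search}
Run Steps 1 and 3 for $T$ waves with arbitrary vectors $v_1,\dots,v_T$, and let $\pi^1,\dots,\pi^T$ be the proposed policies. Step 1 always terminates. Let $P(x)$ be the largest number of the $v_k$ that are at distance more than $x$ from each other and from zero. Suppose that $P(x)\le Hx^{-\alpha}$ for all $x\ge\rho/\sigma$, where $\alpha\ge1$. If some $\pi^\circ\in\Pi$ satisfies $\ip{v_k}{\pi^\circ-\pi^k}\ge16\rho$ for all $k\le T$, then
\[
T\le4\sigma^{-2}+16H(\sigma/\rho)^\alpha .
\]
\end{lemma}

The bound does not involve $L$. Its first term is the cost of locating $\pi^\circ$ from the initial density, and its second is the cost of learning the directions in which feedback arrives. Treatment effects trace a curve $a\mapsto\tau(a)$. Monotonicity alone gives $\alpha=2$ for this curve, and a finite $\beta$ gives $\alpha=1$. Balancing the two terms produces the two branches of \eqref{eq:rate}.

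To handle a general benefit, choose at most $G$ targets $a_1^*,a_2^*,\dots$, put $a_0^*:=0$, and define
\[
e_G:=\sup_{a\in[0,1]}\Big\{B(a)-\max_{g:\,a_g^*\le a}B(a_g^*)\Big\}.
\]
For a target benefit, one target gives $e_G=0$. For any benefit we can ensure $e_G\le1/G$ by taking $a_g^*=\min\{a:B(a)\ge g/G\}$ for those $g\in\{1,\dots,G\}$ for which this set is nonempty.

The sequential empirical success (SES) rule is defined as follows. With $r_K$ as in \eqref{eq:rate}, put
\[
e:=\sqrt{\frac{L+2\log(Kn)}n},\qquad \rho:=2200\,(r_K+e),\qquad
\sigma:=\begin{cases}\rho^{1/2},&\beta\ge K,\\ (\rho/\sqrt\beta)^{1/3},&\beta<K.\end{cases}
\]
If $\rho>1$, the rule treats no one. Otherwise the first wave tests the policy $\one$. The remaining waves run a separate search for each target $a_g^*$, $g\ge1$, using one group per search and wave. The welfare of each tested policy is observed. The rule selects the tested policy with the highest welfare, unless that welfare is below $B(0)$, in which case it treats no one.

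\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:mono} and \ref{as:kappa} hold with $\beta\in[1,\infty]$. Then
\[
\sup_{\theta\in\Theta}R(\delta^{SES},\theta)\le\frac C\kappa\left\{r_K+\sqrt{\frac{L+\log(Kn)}n}\right\}+e_G .
\]
\end{theorem}

The covariates enter only through the sampling error, which has the order $\sqrt{L/n}$ familiar from conditional empirical success rules, apart from the logarithm. The numerical constants here and below have not been optimized.

\section{Minimax Optimality}\label{sec:optimality}

A lower bound requires that tipping be worth its cost and that excess treatment be wasteful. We use the following condition.

\begin{assum}[Valuable Tipping]\label{as:value}
We have $\kappa\le1/8$ and $B(3/4)-B(1/4)\ge c/2$. On $[3/4,1]$, the function $B$ is Lipschitz with constant $c/(4\kappa)$.
\end{assum}

For $\kappa\le1/8$, the condition holds for the linear benefit if $c\ge4\kappa$, and for every target benefit with $1/4<a^*\le3/4$.

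\begin{theorem}\label{thm:lower}
Let $\beta\in(1,\infty]$ and let Assumption \ref{as:value} hold. There is a universal constant $C_0$ such that, whenever $L\ge C_0K^3\log(2KG)$,
\[
R^*\ge2^{-16}\,c\,\min\Big\{1,\frac{\beta-1}\kappa\Big\}\,r_K\qquad\text{for every }n.
\]
The bound remains valid if outcomes are binary and the planner is told all the means $m_t(l,a)$ at each equilibrium $a$ that her experiment produces.
\end{theorem}

The proof places more than $K$ bottlenecks inside the range over which the group tips. At each bottleneck, a hidden set of cells responds more strongly to treatment. For a policy that is unrelated to these sets, each bottleneck is slightly easier than the one before. Such a policy either stalls no later than the first unexplored bottleneck or passes all of them. A wave therefore uncovers at most one new set, even with a very large number of groups. A policy that knows all the sets tips the group more cheaply. With bounded slopes, effects can differ by order $1/K$ between neighboring bottlenecks, and one policy can have correlation of order $K^{-1/2}$ with all the sets. This explains the exponent $3/2$.

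Combining Theorems \ref{thm:upper} and \ref{thm:lower} gives the minimax rate.

\begin{cor}\label{cor:rate}
Let $\beta\in(1,\infty]$ and let Assumption \ref{as:value} hold. Suppose that
\[
L\ge C_0K^3\log(2KG),\qquad n\ge K^3\{L+\log(Kn)\},
\]
and that either $G\ge K^{3/2}$ or the benefit is a target benefit. Then $R^*$ lies between two positive multiples of $\min\{K^{-1},\beta^{1/2}K^{-3/2}\}$, and the SES rule attains this order. The multiples depend only on $c$, $\kappa$ and $\min\{\beta-1,1\}$.
\end{cor}

These results have two implications for design. First, in the regime of the corollary, regret $\varepsilon$ requires and is achieved by a number of waves of order $\min\{\varepsilon^{-1},(\beta/\varepsilon^2)^{1/3}\}$. For a target benefit, one group per wave attains the same order as exponentially many.

Second, consider a planner who has only one wave. She can test every policy in $\{1/q,2/q,\dots,1\}^L$, in the manner of the covariate-dependent rule of \citet{han2022}. Rounding a policy up to this grid does not lower its equilibrium, so the best tested policy has regret at most $c/q$ for every $\beta$. This takes $q^L$ groups. Theorem \ref{thm:one} shows that exponential growth in $L$ is unnecessary when $\beta\le1$. Theorem \ref{thm:lower} with $K=1$ shows that, under Assumption \ref{as:value}, it is unavoidable for every $\beta>1$.

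\section{Conclusion}\label{sec:conclusion}

When people respond to one another's outcomes, the strength of that response determines what kind of experiment can reveal whom to treat. Up to slope one, a single saturation experiment suffices. Beyond it, tipping hides the relevant states. With rich covariates and large samples, the minimax regret is then of order $\min\{K^{-1},\beta^{1/2}K^{-3/2}\}$ in the number of waves, under the conditions of Corollary \ref{cor:rate}.

Several questions remain. We have not shown that the sampling terms in the upper bounds are optimal. Nor have we determined the rate for few covariate cells, or the exact dependence on $\beta$ as it decreases to one. The model has a scalar state and no group-level shocks. Finally, the lower bound concerns fixed policies observed in equilibrium. Data on the adjustment path may reveal states that equilibrium data skip, and it would be useful to know how many waves such data can save.

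\appendix
\section*{Appendix}

\paragraph{Proof of Lemma \ref{lem:basic}}
(i) We have $F_\pi(a(\pi))=0$ and $F_{\pi'}(a)-F_\pi(a)=\ip{\tau(a)}{\pi'-\pi}$. Moreover, $F_{\pi'}>0$ below $a(\pi')$ by definition.

(ii) If $1-\bar\pi<\varepsilon$, the first alternative holds because $a(\one)\ge a(\pi)$. Otherwise take $\pi^\circ=\pi+\varepsilon(\one-\pi)/(1-\bar\pi)$ and use Assumption \ref{as:kappa}.

(iii) Truncation can only reduce the error, so consider the untruncated errors $Z_l$. They are independent. By the lemma of \citet{hoeffding1963}, $Ee^{uZ_l}\le e^{u^2/(4n_l)}$ for all real $u$. Averaging this inequality over $u\sim N(0,n_l)$ gives $E\exp(n_lZ_l^2/2)\le\sqrt2$. Since $np_l\le n_l$, it follows that $E\exp(n\|Z\|^2/2)\le2^{L/2}\le e^{L/2}$. Markov's inequality completes the proof.
\hfill$\square$

\paragraph{Proof of Theorem \ref{thm:one}}
By Lemma \ref{lem:basic}(iii), with probability at least $1-1/n$ we have $\|\hat\tau^i-\tau(a_i)\|\le e$ for all $i$. We work on this event. Any two policies are within distance one, so Lemma \ref{lem:basic}(i) gives
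\begin{equation}\label{eq:cert}
\big|\ip{\hat\tau^i}{\pi-z_i\one}-F_\pi(a_i)\big|\le e\qquad\text{for all }i\text{ and }\pi .
\end{equation}
If $(i,\pi)$ is certified, then $\pi=z_i\one$ or $F_\pi(a_i)>0$. As $F_\pi$ is nonincreasing, $a(\pi)\ge a_i$ in both cases. Hence the value $B(a_i)-c\bar\pi$ of a certified pair is at most $U(\pi)$.

Fix any $\pi^\dagger\in\Pi$ and put $a^\dagger:=a(\pi^\dagger)\le a_{G-1}$. It remains to find a certified pair with value close to $U(\pi^\dagger)$. Note that $z_1=1-z_{G-2}=1/(G+1)$.

If $a^\dagger\le a_1$, the pair $(1,z_1\one)$ has value at least $U(\pi^\dagger)-c/G$.

If $a^\dagger>a_{G-2}$, Lemma \ref{lem:basic}(i) gives
\[
\kappa(1-\bar\pi^\dagger)\le\ip{\tau(a_{G-2})}{\one-\pi^\dagger}<(1-z_{G-2})\ip{\tau(a_{G-2})}\one\le1/G .
\]
The pair $(G-1,\one)$ then has value at least $U(\pi^\dagger)-c/(\kappa G)$.

Otherwise $a_i<a^\dagger\le a_{i+1}$ for some $i$ with $1\le i\le G-3$. For $t=0,1$, let
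\[
D_t:=\sum_lp_l\big[(a_{i+1}-a_i)-\{m_t(l,a_{i+1})-m_t(l,a_i)\}\big].
\]
Every summand is nonnegative because $\beta\le1$. Thus $F_\pi(a_i)-F_\pi(a_{i+1})\le D_0+D_1$ for every $\pi$, and this difference equals $zD_1+(1-z)D_0$ when $\pi=z\one$. Put $h:=z_{i+1}-z_i$. For $z=z_{i+1}$ the difference is $h\ip{\tau(a_i)}\one\le h$, and for $z=z_i$ it is $h\ip{\tau(a_{i+1})}\one\le h$. Therefore
\[
D_0+D_1\le\frac h{1-z_i}+\frac h{z_{i+1}}\le\log\frac{1-z_i}{1-z_{i+1}}+\log\frac{z_{i+1}}{z_i}=\frac{2\log G}{G-3}=:\lambda .
\]
Since $F_{\pi^\dagger}(a_i)>0$, we obtain $F_{\pi^\dagger}(a_{i+1})>-\lambda$.

Apply Lemma \ref{lem:basic}(ii) to $\pi^\dagger$ with $\varepsilon=(\lambda+3e)/\kappa$. In the first alternative, the pair $(G-1,\one)$ has value at least $U(\pi^\dagger)-c\varepsilon$. In the second, $F_{\pi^\circ}(a_{i+1})\ge3e$. The pair $(i+1,\pi^\circ)$ is then certified by \eqref{eq:cert}, and its value is at least $U(\pi^\dagger)-c\varepsilon$.

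Welfare differences never exceed two, so the excluded event adds at most $2/n$ to the regret. Taking the supremum over $\pi^\dagger$ proves the theorem.
\hfill$\square$

\paragraph{Proof of Lemma \ref{lem:search}}
We use the following form of Gr\"unbaum's inequality \citep[Lemma 5.12]{lovasz2007}: under a log-concave probability density on a Euclidean space, every closed half-space containing the mean has probability at least $\exp(-1)$.

\medskip\noindent\textbf{Step 1: Every cut reduces the mass of $f$.}
Cuts preserve log-concavity because $\ell_+$ is convex. Each cut satisfies $\ell(\mu)\ge1$ at the current mean. For a cut in Step 1 of the search, $\ell(\mu)=d/4>1$. For a cut in Step 3, this follows from
\[
|\ip v{\mu-\pi}|\le\|v\|_{Q^{-1}}\|\mu-\pi\|_Q\le8\rho .
\]
The half-space $\{\ell\ge\ell(\mu)\}$ carries at least a fraction $\exp(-1)$ of the mass, and there $f$ is multiplied by at most $\exp(-1)$. Since $1-\exp(-1)+\exp(-2)<\exp(-1/4)$, after $N$ cuts we have
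\begin{equation}\label{eq:massup}
\int f\le\exp(-N/4).
\end{equation}

\medskip\noindent\textbf{Step 2: The mass cannot be too small.}
Let $Q$ be the current operator and let $\ell^1,\dots,\ell^N$ be the cuts made so far. For $x^\circ\in\Pi$, put $\nu:=N(x^\circ,Q^{-1})$ and $\nu_0:=N(0,\sigma^2I)$. Jensen's inequality gives
\begin{equation}\label{eq:masslow}
\int f=E_{\nu_0}\exp\Big(-\sum_i\ell^i_+\Big)\ge\exp\Big(-\mathrm{KL}(\nu\,\|\,\nu_0)-\sum_iE_\nu\ell^i_+\Big).
\end{equation}
Because $Q^{-1}\preceq\sigma^2I$ and $\|x^\circ\|\le1$, the formula for the Gaussian divergence yields
\[
\mathrm{KL}(\nu\,\|\,\nu_0)\le\tfrac12\sigma^{-2}+\tfrac12\log\det(\sigma^2Q).
\]
By construction, each cut has standard deviation at most $1/4$ under a Gaussian law whose covariance is the inverse of the operator in force when the cut was made. The operator only increases, so the same is true under $\nu$. Hence $E_\nu\ell^i_+\le1/8$ whenever $\ell^i(x^\circ)\le0$.

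A cut from Step 1 of the search is nonpositive on all of $\Pi$, by the first-order condition for the projection. During one execution of that step, $Q$ is fixed. Each repetition multiplies the upper bound \eqref{eq:massup} by $\exp(-1/4)$ and the lower bound \eqref{eq:masslow} by at least $\exp(-1/8)$. The step therefore terminates.

Now take $x^\circ=\pi^\circ$ at the end of wave $T$. The cuts from Step 3 are nonpositive at $\pi^\circ$ by hypothesis. Comparing \eqref{eq:massup} with \eqref{eq:masslow} gives
\begin{equation}\label{eq:cuts}
N\le4\sigma^{-2}+4\log\det(\sigma^2Q).
\end{equation}

\medskip\noindent\textbf{Step 3: Few vectors are stored.}
For a stored vector $v_k$, let $x_k$ be its distance from the set consisting of zero and the vectors stored earlier. Let $Q_k$ be the operator just before $v_k$ is stored. An earlier stored vector $u$ satisfies $Q_k\succeq\rho^{-2}u\otimes u$, so
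\[
\|u\|_{Q_k^{-1}}^2=\sup_y\{2\ip uy-\ip y{Q_ky}\}\le\rho^2 .
\]
By the triangle inequality, $2\rho<\|v_k\|_{Q_k^{-1}}\le\rho+\sigma x_k$. Thus $x_k>\rho/\sigma$, and storing $v_k$ increases $\log\det(\sigma^2Q)$ by
\[
\log\big(1+\rho^{-2}\|v_k\|^2_{Q_k^{-1}}\big)\le\log5+2\log(\sigma x_k/\rho).
\]
At most $P(x)$ stored vectors have $x_k>x$. The number $S$ of stored vectors is therefore at most $H(\sigma/\rho)^\alpha$, and
\[
\log\det(\sigma^2Q)\le S\log5+2\int_{\rho/\sigma}^\infty P(x)\frac{dx}x\le(\log5+2)H(\sigma/\rho)^\alpha .
\]
Every wave ends with a cut or a stored vector, so $T\le N+S$. The result follows from \eqref{eq:cuts} and $9+4\log5<16$.
\hfill$\square$

\paragraph{Proof of Theorem \ref{thm:upper}}
Regret is at most two, so we may assume $\rho\le1$. Then $K\ge2$, $\sigma\le1$ and $e\le\rho/4$. Fix $\pi^\dagger\in\Pi$ and put $\varepsilon:=17\rho/\kappa$. The welfare of the selected policy is at least $B(0)$ and at least that of each tested policy.

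Let $a^*$ be the largest of $a_0^*,a_1^*,\dots$ that does not exceed $a(\pi^\dagger)$. Then $B(a^*)\ge B(a(\pi^\dagger))-e_G$. If $a^*=0$, the loss relative to $\pi^\dagger$ is at most $e_G$. If the first alternative of Lemma \ref{lem:basic}(ii) holds for $\pi^\dagger$, the first wave limits the loss to $c\varepsilon$. In the remaining case, take $\pi^\circ$ from that lemma and consider the search with target $a^*$. By Lemma \ref{lem:basic}(iii), applied conditionally on the past, all its estimates have error at most $e$ with probability at least $1-1/n$. We work on this event.

\medskip\noindent\textbf{Step 1: Bounding $P(x)$.}
Let $D(a):=\sum_lp_l\{m_0(l,a)+m_1(l,a)\}$, a nondecreasing function with values in $[0,2]$. For $a<a'$, the increment of $\tau_l$ is a difference of two nonnegative increments. Its absolute value is bounded both by their sum and by $\min\{1,\beta(a'-a)\}$. Hence
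\begin{equation}\label{eq:curve}
\|\tau(a')-\tau(a)\|^2\le\min\{1,\beta(a'-a)\}\,\{D(a')-D(a)\}.
\end{equation}
All feedback vectors have norm at most one, so $P(x)=0$ for $x\ge1$. Let $\rho/\sigma\le x<1$, so that $x\ge4e$, and take feedback vectors with pairwise distances above $x$. At most one of them is $-\one$. The others estimate vectors $\tau(a^1),\dots,\tau(a^u)$ with pairwise distances above $x/2$, and we may order them so that $a^1<\dots<a^u$.

Summing \eqref{eq:curve} over consecutive points gives $(u-1)x^2/4\le2$. If $\beta$ is finite, summing its square root and using the Cauchy--Schwarz inequality gives $(u-1)x/2\le\sqrt{2\beta}$. Since $\beta\ge1$, we conclude that
\[
P(x)\le\min\{10x^{-2},\ 5\sqrt\beta\,x^{-1}\}\qquad\text{for }x\ge\rho/\sigma .
\]

\medskip\noindent\textbf{Step 2: The search finds a good policy.}
If $\beta\ge K$, the bound in Lemma \ref{lem:search} with $(H,\alpha)=(10,2)$ equals $164/\rho<K/2$. If $\beta<K$, the bound with $(H,\alpha)=(5\sqrt\beta,1)$ equals
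\[
84(\sqrt\beta/\rho)^{2/3}\le84\cdot2200^{-2/3}K<K/2 .
\]
The search runs for $K-1\ge K/2$ waves. Some wave $k$ must therefore satisfy
\begin{equation}\label{eq:stop}
\ip{v_k}{\pi^\circ-\pi^k}<16\rho .
\end{equation}
This wave cannot be a failure. Indeed, if $a(\pi^k)<a^*\le a(\pi^\dagger)$, parts (i) and (ii) of Lemma \ref{lem:basic} give
\[
\ip{v_k}{\pi^\circ-\pi^k}\ge\ip{\tau(a(\pi^k))}{\pi^\dagger-\pi^k}+\kappa\varepsilon-e>16\rho .
\]
So $a(\pi^k)\ge a^*$ and $v_k=-\one$. Inequality \eqref{eq:stop} now reads $\bar\pi^k<\bar\pi^\dagger+\varepsilon+16\rho$, and hence $U(\pi^k)\ge U(\pi^\dagger)-e_G-33\rho/\kappa$.

In every case, $EU(\hat\pi)\ge U(\pi^\dagger)-e_G-33\rho/\kappa-2/n$. Taking the supremum over $\pi^\dagger$ proves the theorem.
\hfill$\square$

\paragraph{Proof of Theorem \ref{thm:lower}}
We construct a prior on $\Theta$ under which every procedure has large expected regret.

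\medskip\noindent\textbf{Step 1: The states.}
Put
\[
q:=\min\{K+1,\max\{1,\lfloor\beta/2\rfloor\}\},\qquad s:=\lceil(K+1)/q\rceil,\qquad J:=qs .
\]
Then $K+1\le J\le4K$ and $q\ge\min\{K,\beta\}/4$. Further, let
\[
\zeta:=\min\{\kappa,\beta-1\},\quad \xi:=\frac\zeta{32J},\quad \Delta:=\frac\xi{8\sqrt s},\quad \eta:=\frac\Delta{2J},\quad d_j:=\Delta-(j-1)\eta\quad(j\le J).
\]
These choices give $\Delta/2+\eta\le d_j\le\Delta$ and
\begin{equation}\label{eq:Delta}
\Delta=\frac{\zeta\sqrt q}{256J^{3/2}}\ge2^{-12}\zeta\,r_K .
\end{equation}

Use $2qM$ cells of equal share, where $M:=\lfloor L/(2q)\rfloor\ge L/(4q)$. Arrange them in $q$ blocks, each consisting of $M$ pairs $(i+,i-)$. Divide $[1/8,1/4]$ into consecutive closed intervals $I_1,\dots,I_J$ of equal length, and assign $s$ of them to each block. Let $\Lambda_j$ be the symmetric tent function of height one supported on $I_j$. Its slopes there are $\pm16J$. For each $j$ and each pair $i$ in the block of $I_j$, draw an independent fair sign $w_{ji}$. Set $w_{j,i\pm}:=\pm w_{ji}$, and write $w_j$ for the signs attached to $I_j$.

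For a cell $l$, let $\mathcal J_l$ index the intervals assigned to its block. With $|\cdot|$ denoting length, define
\[
m_t(l,a):=\frac18+2\kappa\Big(t-\frac14\Big)+\big|[0,a]\cap[\tfrac14,\tfrac34]\big|
+q\sum_{j\in\mathcal J_l}\Big\{\big|[0,a]\cap I_j\big|+\Lambda_j(a)(\xi w_{j,l}\,t-d_j)\Big\}.
\]
Outcomes are $1\{V\le m_t(l,a)\}$, where $V$ is uniform on $[0,1]$ across individuals.

These states belong to $\Theta$. On an interval assigned to the cell's block, the slope of $m_t(l,\cdot)$ lies between $q(1-\zeta)$ and $q(1+\zeta)$, because $16J(\xi+d_j)\le\zeta$. Elsewhere it is zero or one. We have $q(1+\zeta)\le\beta$, since either $q=1$ or $q\le\beta/2$. The values of $m_t$ lie between $1/8-\kappa/2\ge0$ and $3/4+3\kappa/2\le1$. Finally, $\tau_l(a)\ge2\kappa-q\xi\ge\kappa$.

Let $x(\pi):=2\kappa(\bar\pi-1/4)$, and let $u_j(\pi)$ be the average of $w_{j,l}\pi_l$ over the block of $I_j$. Averaging the responses over cells gives
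\begin{equation}\label{eq:F}
F_\pi(a)=x(\pi)+\big(\tfrac18-a\big)_+-\big(a-\tfrac34\big)_++\sum_{j=1}^J\Lambda_j(a)\{\xi u_j(\pi)-d_j\}.
\end{equation}
Consequently, if $x(\pi)>0$ and $x(\pi)>d_j-\xi u_j(\pi)$ for all $j$, then $a(\pi)=3/4+x(\pi)$. Otherwise $a(\pi)\le1/4$.

\medskip\noindent\textbf{Step 2: A wave reveals at most one new $w_j$.}
Call $\pi$ \emph{$k$-blind} if $\xi|u_j(\pi)|\le\eta/2$ for all $j\ge k$. Let $\theta^k$ be the state obtained from $\theta$ by replacing $w_j$ with zero for all $j>k$. We claim that a $k$-blind policy has the same equilibrium under $\theta$ and $\theta^k$, and that all mean responses agree at that equilibrium.

The two states differ only in the interiors of $I_{k+1},\dots,I_J$. The claim is thus immediate if $F_\pi$ has a zero in $[0,\max I_k]$. If it has none, then $F_\pi>0$ on that interval. Evaluating \eqref{eq:F} at the midpoint of $I_k$ gives
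\[
x(\pi)>d_k-\eta/2\ge d_j+\eta/2\qquad\text{for all }j>k .
\]
The policy then passes every later interval under both states, and its equilibrium is $3/4+x(\pi)$ under both. This proves the claim.

Fix a procedure, and give it the exact means at each equilibrium it produces. Since outcomes are binary, it can simulate any sample from these means. We therefore regard its sampling noise and randomization as one seed, independent of the signs. Consider an auxiliary run with the same seed in which wave $k$ is answered according to $\theta^k$. Treat the final policy as the only policy of wave $K+1$.

In the auxiliary run, the policies of wave $k$ depend only on the seed and on $w_1,\dots,w_{k-1}$. For such a policy and any $j\ge k$,
\[
u_j(\pi)=\frac1{2M}\sum_{i=1}^Mw_{ji}(\pi_{i+}-\pi_{i-}),
\]
where the signs are independent of $\pi$. Hoeffding's inequality and $\eta/(2\xi)=1/(32J\sqrt s)$ give
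\[
\Pr\big(\xi|u_j(\pi)|>\eta/2\big)\le2\exp\Big(-\frac M{512J^2s}\Big)\le2\exp\Big(-\frac L{2048J^3}\Big).
\]
Let $E_1$ be the event that, for every $k\le K+1$, all auxiliary policies of wave $k$ are $k$-blind. Then
\[
\Pr(E_1^c)\le2(KG+1)J\exp\{-L/(2048J^3)\}.
\]
On $E_1$, the claim and induction over waves show that the actual and auxiliary runs coincide. In particular, the actual $\hat\pi$ is $(K+1)$-blind.

\medskip\noindent\textbf{Step 3: An informed policy tips the group cheaply.}
For each pair $i$, let $S_i$ be the sum of its $s$ signs $w_{ji}$. For $b\in(1/4,3/4]$, define
\[
\pi^b_{i\pm}:=b\pm\tfrac14\operatorname{sgn}(S_i),\qquad \operatorname{sgn}(0):=0 .
\]
Then $\bar\pi^b=b$, and $u_j(\pi^b)=(4M)^{-1}\sum_iw_{ji}\operatorname{sgn}(S_i)$ does not depend on $b$. H\"older's inequality gives $E|S_i|\ge(ES_i^2)^{3/2}(ES_i^4)^{-1/2}\ge\sqrt{s/3}$. By symmetry among the $s$ signs,
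\[
Eu_j(\pi^b)=\frac{E|S_i|}{4s}>\frac1{7\sqrt s}.
\]
The summands are independent across pairs. Let $E_2$ be the event that $u_j(\pi^b)\ge1/(8\sqrt s)$ for all $j$. Hoeffding's inequality yields
\[
\Pr(E_2^c)\le J\exp\{-M/(392s)\}\le J\exp\{-L/(2048J^3)\}.
\]
On $E_2$ we have $\xi u_j(\pi^b)\ge\Delta\ge d_j$ for all $j$, so $a(\pi^b)>3/4$ for every $b\in(1/4,3/4]$. Letting $b$ decrease to $1/4$ gives
\begin{equation}\label{eq:oracle}
\sup_{\pi\in\Pi}U(\pi)\ge B(3/4)-c/4 .
\end{equation}

\medskip\noindent\textbf{Step 4: The regret.}
Since $J\le4K$, the two exceptional probabilities sum to at most $20K^2G\exp\{-L/(2^{17}K^3)\}$. This is at most $1/2$ when $C_0=2^{20}$. Consider the event $E_1\cap E_2$.

If $a(\hat\pi)\le1/4$, then $U(\hat\pi)\le B(1/4)\le B(3/4)-c/2$ by Assumption \ref{as:value}. By \eqref{eq:oracle}, the loss is at least $c/4$.

Otherwise $\hat\pi$ passes $I_{K+1}$. As it is $(K+1)$-blind, $x:=x(\hat\pi)>d_{K+1}-\eta/2>\Delta/2$. Assumption \ref{as:value} then gives
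\[
U(\hat\pi)=B\Big(\frac34+x\Big)-\frac c4-\frac{cx}{2\kappa}\le B\Big(\frac34\Big)-\frac c4-\frac{cx}{4\kappa}.
\]
By \eqref{eq:oracle}, the loss is at least $c\Delta/(8\kappa)$.

Because $\Delta\le\kappa$, the loss is at least $c\Delta/(8\kappa)$ in both cases. It is nonnegative off $E_1\cap E_2$. The regret averaged over the prior is therefore at least $c\Delta/(16\kappa)$, and \eqref{eq:Delta} completes the proof.
\hfill$\square$

\paragraph{Proof of Corollary \ref{cor:rate}}
Since $\beta>1$, we have $r_K\ge K^{-3/2}$. The conditions on $n$ and $G$ make the sampling term and $e_G$ in Theorem \ref{thm:upper} at most $r_K$. Theorem \ref{thm:lower} supplies the matching lower bound.
\hfill$\square$

\end{document}
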